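# The Exact Risk Aversion Threshold for Gains from Volatility when Selling an Indivisible Stock under Capital Gains Taxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn, Surya, and Ulbricht showed that a risk neutral investor who times the sale of one Black–Scholes stock under a linear capital gains tax gains from volatility. We determine exactly how much risk aversion this effect survives in their finite horizon model, where the position is sold all at once. Let the drift $\mu$ exceed the after-tax interest rate $\rho>0$, and let the investor have constant relative risk aversion $\gamma$. There are a price and a volatility at which she is strictly better off than with zero volatility if and only if $\gamma$ lies below an explicit function of the remaining time. This function decreases from $2(\mu-\rho)/\rho$ to zero. With tax rate $\alpha$, the effect thus occurs for some stock whose drift is below the pre-tax interest rate if and only if $\gamma<2\alpha/(1-\alpha)$. We also bound the risk neutral selling boundary from below, with a constant that is optimal for small volatilities.

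## 1 Introduction

A capital gain is usually taxed only when the asset is sold. Its owner can therefore keep the tax liability as an interest-free loan, and she can give up this loan when the price has fallen. Like other options, this right tends to be worth more if the asset is volatile. For a risk averse owner, however, volatility also has a cost, and it is not clear which of the two effects prevails.

Constantinides [5] prices the timing option by arbitrage in a market with short sale contracts. Boguth and Stein [4] use it to explain a demand for idiosyncratic volatility within well-diversified portfolios. For investors who bear the risk themselves, explicit results are rare. Ben Tahar, Soner, and Touzi [3] treat the Merton problem with the average tax basis, and Seifried [17] treats taxes that are due only at maturity. Haugh, Iyengar, and Wang [7] compute dual bounds for heuristic strategies. Recently, Dimitrov and Kühn [6] studied the existence of optimal strategies under a limited use of losses, and Schaller, Cederberg, and Boyd [16] computed mean-variance selling policies for a single stock.

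Our starting point is the stopping problem of Kühn, Surya, and Ulbricht [11], in which a risk neutral investor exchanges one stock for a bank account before a fixed date. They prove that the value increases and the selling boundary decreases with the volatility, and they conclude that the tax can encourage risk taking. We ask how far this conclusion extends to risk averse investors.

At high stock prices, it fails for every positive constant relative risk aversion. Near the selling boundary, it survives up to an explicit level $\gamma^*$ of relative risk aversion. Below $\gamma^*$, we construct a selling rule that profits from every sufficiently small volatility. The harder half is the matching impossibility result: from $\gamma^*$ on, no selling rule profits from any constant volatility, however large, at any price. Both halves hold for all horizons and all drifts above the positive after-tax interest rate. The comparison is always with zero volatility, and the stock is indivisible. We are not aware of an earlier threshold of this kind.

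The closest results without taxes are those of Henderson and Hobson [8, 9], who show that a risk averse owner of an indivisible asset may accept fair side bets. Leung and Wang [12] find nonconcave value functions in perpetual selling problems. In contrast to a side bet, the risk in our problem cannot be scaled or switched off while the stock is held.

The upper bounds use three known tools: the comparison of utility functions of Pratt [14], convex duality with a fictitious market price of risk as in Karatzas, Lehoczky, Shreve, and Xu [10], and martingale majorants of the payoff, see Peskir and Shiryaev [13]. One majorant is a Gaussian mixture of exponential martingales, as in Robbins and Siegmund [15]. The work lies in choosing these objects so that nothing is lost in the constant. Duality leads us to stopping problems with affine payoffs. Related problems arise for flexible forwards [1] and for delivery options in futures contracts [2].

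Section 2 contains the model and the results, of which Theorem 2.2 is the main one. Section 3 reduces the upper bound to deterministic inequalities, and Section 4 gives the proofs.

## 2 Formulation of the Problem and Main Results

Let $B$ be a standard Brownian motion with its natural filtration. Started at $x>0$, the stock price is
$$X_u=xe^{\mu u}M_u,\qquad M_u=\exp(\sigma B_u-\sigma^2u/2),$$
where $\sigma\ge0$. The stock was bought at the price $P_0>0$. The tax rate is $\alpha\in(0,1)$, and losses earn a tax credit. The interest rate is $r>0$, and we put
$$\rho:=(1-\alpha)r,\qquad \nu:=\mu-\rho .$$
As in [11], a sale at time $t$ at the price $x$ leads to the wealth
$$G(t,x)=[(1-\alpha)x+\alpha P_0]e^{\rho(T-t)}\ \ge\ \alpha P_0$$
at maturity $T$.

The investor has a utility function $U\in C^2(0,\infty)$ with $U'>0$ and $U''\le0$. Her relative risk aversion is $R(w):=-wU''(w)/U'(w)$, and her value function is
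$$V^\sigma(t,x):=\sup_{\tau\le T-t}\mathbb E\big[U(G(t+\tau,X_\tau))\big],$$
where $\tau$ runs over stopping times. If $\nu\le0$, the process $G(t+u,X_u)$ is a supermartingale. Then an immediate sale is optimal and $\sigma$ is irrelevant. We therefore assume $\nu>0$. Throughout this section, $s:=T-t>0$.

For $\sigma=0$, the final wealth is convex in the selling time, so that
$$V^0(t,x)=U\big(\max\{G(t,x),\,G(T,xe^{\mu s})\}\big).$$
The two terms agree at the price
$$b^0(t)=\frac{\alpha P_0}{1-\alpha}\,\frac{1-e^{-\rho s}}{e^{\nu s}-1},$$
and we denote their common value by $w^*(t)$. Define
$$k(s):=\frac{\rho s}{1-e^{-\rho s}}-\frac{\nu s}{e^{\nu s}-1}>0,\qquad 
\gamma^*(s):=\frac{(1-e^{-\nu s})(1-e^{-\mu s})}{(1-e^{-\rho s})\,k(s)} .$$

For $U(w)=w$, Theorem 2.2 of [11] provides a boundary $b^\sigma(t)>0$ such that an immediate sale is optimal if and only if $x\le b^\sigma(t)$. By Proposition 2.4 of [11], $V^\sigma$ increases and $b^\sigma$ decreases in $\sigma$. Our first result limits the size of this decrease.

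**Proposition 2.1.** *Let $U(w)=w$. Then*
$$b^\sigma(t)\ \ge\ b^0(t)\exp\Big(-\frac{\sigma^2s}{2k(s)}\Big)\qquad\text{for all }\sigma>0 .$$
*The constant is optimal: $\sigma^{-2}\log\big(b^0(t)/b^\sigma(t)\big)\to s/(2k(s))$ as $\sigma\downarrow0$.*

The main result is the following.

**Theorem 2.2.** *Let $\mu>\rho>0$ and $t\in[0,T)$.*

*(a) If $R(w)\ge\gamma^*(s)$ for all $w\ge\alpha P_0$, then*
$$V^\sigma(t,x)\le V^0(t,x)\qquad\text{for all }x>0\text{ and all }\sigma>0 .$$

*(b) If $R(w^*(t))<\gamma^*(s)$, then*
$$\liminf_{\sigma\downarrow0}\ \sigma^{-2}\big(V^\sigma(t,b^0(t))-V^0(t,b^0(t))\big)>0 .$$

*In particular, if $R\equiv\gamma$, there exist $x,\sigma>0$ with $V^\sigma(t,x)>V^0(t,x)$ if and only if $\gamma<\gamma^*(s)$.*

The threshold is positive and finite for the following reason. At the price $b^0(t)$, selling now and holding to maturity are equally good if $\sigma=0$. For small $\sigma>0$, the investor can watch the price for a time of order $\sigma^2$ before she decides. This is worth an amount of order $\sigma^2$, and the risk premium for holding the stock has the same order.

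**Remark 2.3.** In case (a), an immediate sale is optimal at every price $x\le b^0(t)$, whatever the volatility. In case (b), a small volatility moves $b^0(t)$ into the continuation region, as under risk neutrality. For the parameters of Figure 1 in [11], namely $\alpha=0.3$, $r=0.03$, $\mu=0.026$, and $s=3$, one has $\gamma^*\approx0.465$. With $\mu=0.08$ instead, $\gamma^*\approx4.8$.

**Proposition 2.4.** *(i) The function $\gamma^*$ is strictly decreasing, with $\gamma^*(0+)=2(\mu-\rho)/\rho$ and $\gamma^*(s)\sim1/(\rho s)$ as $s\to\infty$.*

*(ii) Let $R\equiv\gamma$, and fix $\alpha,r,P_0,T$. There exist $\mu<r$, $t<T$, and $x,\sigma>0$ with $V^\sigma(t,x)>V^0(t,x)$ if and only if $\gamma<2\alpha/(1-\alpha)$.*

*(iii) Let $R\equiv\gamma>0$, $\sigma>0$, and $t<T$. Then $V^\sigma(t,x)<V^0(t,x)$ for all sufficiently large $x$.*

The case $\mu<r$ is the one emphasized in [11]. By (ii), a logarithmic investor can then gain from volatility only if the tax rate exceeds $1/3$, and this number cannot be raised. For $\gamma=2$, the critical tax rate is $1/2$. We make no claim about the comparison of two positive volatilities under risk aversion.

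**Remark 2.5 (Partial sales).** Indivisibility is necessary for Theorem 2.2(a). Suppose that, at the price $b^0(t)$, the investor may sell the fraction $1-\varepsilon$ at once. She evaluates the remainder with the utility function $w\mapsto U((1-\varepsilon)w^*(t)+\varepsilon w)$, whose relative risk aversion at $w^*(t)$ is $\varepsilon R(w^*(t))$. By (b), she obtains more than $U(w^*(t))$ if first $\varepsilon$ and then $\sigma$ are chosen small. For $\sigma=0$, no schedule of partial sales yields more than $w^*(t)$. Thus, with a divisible stock, there is no finite threshold.

## 3 Method of solution

By Brownian scaling, we may replace $(\rho,\nu,\sigma^2)$ by $(\rho s,\nu s,\sigma^2s)$ and work on the time interval $[0,1]$. We drop the arguments of $b^0,w^*,k,\gamma^*$ and use $t$ for the running time. Put
$$h:=\frac{\sigma^2}2,\qquad p:=\frac{e^\rho-1}{e^\mu-1},\qquad q:=pe^\nu=\frac{1-e^{-\rho}}{1-e^{-\mu}} .$$
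Then $0<p<q<1$ and
$$q-p=q(1-e^{-\nu})=(1-p)(1-e^{-\rho}),\qquad (q-p)k=\rho-\mu p,\qquad \gamma^*=\frac{q-p}{q^2k}. \tag{3.1}$$
For the initial price $mb^0$, where $m>0$, one has $G(t,X_t)=w^*W_t$ with
$$W_t:=(1-p)e^{-\rho t}+mpe^{\nu t}M_t .$$
In particular,
$$V^0(0,mb^0)=U\big(w^*\max\{1-p+pm,\ 1-q+qm\}\big). \tag{3.2}$$

The first lemma replaces risk aversion by a reduction of $\rho$ and $\nu$, which may begin after a delay $t_0$.

**Lemma 3.1.** *Let $R\ge\gamma>0$ on $[\alpha P_0,\infty)$. Let $\xi,\zeta>0$ and $t_0\in[0,1)$ satisfy*
$$(\xi+\zeta)^2\le4\gamma h\xi(1-t_0). \tag{3.3}$$
*With $\omega(t):=(t-t_0)^+/(1-t_0)$, put*
$$f(t):=(1-p)e^{-\rho t+\xi\omega(t)},\qquad g(t):=pe^{\nu t-\zeta\omega(t)} . \tag{3.4}$$
*Then $V^\sigma(0,mb^0)\le U(w^*S(m))$, where $S(m):=\sup_{\tau\le1}\mathbb E[f(\tau)+mg(\tau)M_\tau]$.*

*Proof.* Let $Z$ be the stochastic exponential of $-\sigma^{-1}(\xi+\zeta)\int\omega'\,dB$, and let $Y:=e^{\xi\omega}Z$. The Girsanov drift is deterministic, so the shifted Brownian motion generates the same filtration. Hence $\mathbb E[Y_\tau W_\tau]\le S(m)$ for all $\tau\le1$.

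Let $u(x):=\int_1^xz^{-\gamma}dz$ and $\tilde u(y):=\sup_{x>0}(u(x)-xy)$. Then $\tilde u(1)=-1$ and $\tilde u'(y)=-y^{-1/\gamma}$. By Itô's formula and (3.3), the drift of $\tilde u(Y)$ is
$$Y^{1-1/\gamma}\,\omega'\Big(\frac{(\xi+\zeta)^2\omega'}{4\gamma h}-\xi\Big)\le0 .$$
Since $Y$ is lognormal, the stochastic integral is a martingale, and $\mathbb E[\tilde u(Y_\tau)]\le-1$. Therefore
$$\mathbb E\big[u(W_\tau/S(m))\big]\le\mathbb E[Y_\tau W_\tau]/S(m)+\mathbb E[\tilde u(Y_\tau)]\le0 .$$
Finally, $x^\gamma U'(x)$ is nonincreasing on $[\alpha P_0,\infty)$. This gives $U(x)-U(w)\le wU'(w)u(x/w)$ for $x,w\ge\alpha P_0$. Take $x=w^*W_\tau$ and $w=w^*S(m)\ge w^*W_0$. ∎

Next, consider any continuous functions $f,g$ with $f(t)>f(1)$ and $g(t)<g(1)$ for $t<1$. Put
$$A(t):=\frac{f(t)-f(1)}{f(0)-f(1)},\qquad C(t):=\frac{g(1)-g(t)}{g(1)-g(0)},\qquad \beta:=\frac{g(1)-g(0)}{f(0)-f(1)} .$$
Assume $\beta<1$, and define
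$$\lambda:=\frac\beta{1-\beta},\qquad \kappa:=\lambda h,\qquad \psi(t):=\log A(t)-\beta\log C(t)+\kappa t .$$

**Lemma 3.2.** *The time $\tau=0$ maximizes $\mathbb E[f(\tau)+g(\tau)M_\tau]$ if there is a positive continuous martingale $N$ with $N_0=1$ and*
$$A(t)-\beta C(t)M_t\le(1-\beta)N_t,\qquad 0\le t<1 . \tag{3.5}$$
*Such a martingale exists if $\psi\le0$ on $[0,1)$.*

*Proof.* We have
$$f(t)+g(t)M_t=f(1)+g(1)M_t+(f(0)-f(1))\big(A(t)-\beta C(t)M_t\big).$$
Under (3.5), the payoff is thus dominated by a martingale with the same initial value. For the second assertion, take $N_t=M_t^{-\lambda}e^{-\lambda(1+\lambda)ht}$. The weighted inequality of arithmetic and geometric means gives
$$(1-\beta)N_t+\beta C(t)M_t\ge C(t)^\beta e^{-\kappa t}\ge A(t).\qquad∎$$

For $x>0$, we use the functions
$$a(x):=\frac x{1-e^{-x}},\qquad c(x):=\frac x{e^x-1},\qquad \varphi(x):=\frac x2\coth\frac x2,\qquad \chi(x):=\frac{(x/2)^2}{\sinh^2(x/2)},$$
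all of which tend to $1$ at zero. Note that $k=a(\rho)-c(\nu)$. The function $\varphi$ is convex and increasing, with $\varphi(x)\ge\max\{1,x/2\}$. Moreover, $a(x)=\varphi(x)+x/2$, and $c(x)=\varphi(x)-x/2$ is decreasing.

The product $\chi(x)=\prod_{n\ge1}(1+x^2/(4\pi^2n^2))^{-2}$ shows that $\chi$ is a decreasing convex function of $x^2$, with slope $-1/12$ at zero. Consequently,
$$0\le\chi(x)-\chi(y)\le\frac{\chi(xs)-\chi(ys)}{s^2}\le\frac{y^2-x^2}{12}\qquad\text{for }0<x\le y,\ 0<s\le1 . \tag{3.6}$$

## 4 Proofs

### 4.1 Proof of Proposition 2.1

We prove one criterion for selling and one for waiting. Both are used again for Theorem 2.2.

**Lemma 4.1.** *Let $f(t)=f_0e^{-\rho t}$ and $g(t)=g_0e^{\nu t}$, with arbitrary $f_0,g_0,\rho,\nu>0$ such that $\beta<1$. Put $\kappa_0:=a(\rho)-\beta c(\nu)$ and $\delta:=(\rho-\nu)^+/4$.*

*(i) If $\nu\ge\rho$, then $\psi(t)\le(\kappa-\kappa_0)t-(\chi(\rho)-\chi(\nu))t^2/2$.*

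*(ii) If $\kappa\le\kappa_0-(1-\beta)\delta$, then $\tau=0$ maximizes $\mathbb E[f(\tau)+g(\tau)M_\tau]$.*

*Proof.* With $s=1-t$, the derivatives in $t$ are
$$(\log A)'=-\frac{a(\rho s)}s,\quad(\log A)''=-\frac{\chi(\rho s)}{s^2},\quad(\log C)'=-\frac{c(\nu s)}s,\quad(\log C)''=-\frac{\chi(\nu s)}{s^2}.$$
Thus $\psi(0)=0$ and $\psi'(0)=\kappa-\kappa_0$. If $\nu\ge\rho$, then $\psi''\le-(\chi(\rho)-\chi(\nu))$ by (3.6). This proves (i) and, by Lemma 3.2, also (ii) for $\nu\ge\rho$. From now on, let $\nu<\rho$ and $k=a(\rho)-c(\nu)$.

*Step 1.* Put $\ell:=\log(C/A)$. Then $\ell(0)=0$, $\ell'(0)=k=\rho+c(\rho)-c(\nu)\le\rho$, and
$$\ell'=\frac{\rho+\nu}2+\frac{\varphi(\rho s)-\varphi(\nu s)}s\ge\frac{\rho+\nu}2,\qquad 0\le-\ell''\le\frac{\rho^2-\nu^2}{12}.$$
Hence $k/2\le\ell'\le k$. Integrating $-2\ell'\ell''$ yields
$$\tfrac43k(k-\ell')\le k^2-\ell'^2\le\frac{\rho^2-\nu^2}6\,\ell\le\tfrac43\delta\ell\ell' .$$
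A second integration gives $t\le\ell/k+\frac\delta2(\ell/k)^2$. Define
$$\theta:=(1+2\delta t)^{-1/2},\qquad \hat t:=\frac{2\theta t}{1+\theta}\le t .$$
Since $\hat t+\delta\hat t^2/2=t$, we conclude that $\ell(t)\ge k\hat t$.

*Step 2.* Let $N_t$ be the average of the martingales $\exp(-j\sigma B_t-j^2ht)$, where $j$ is normally distributed with mean $\lambda$ and variance $\delta/h$. The Gaussian integral equals
$$N_t=\theta\exp\max_j\Big(-j\sigma B_t-j^2ht-\frac{h(j-\lambda)^2}{2\delta}\Big).$$
Choose $j=\theta\lambda$ and use $\theta^2t+(1-\theta)^2/(2\delta)=\theta\hat t$. This gives
$$N_t\ge\theta e^{\theta Z},\qquad\text{where } Z:=-\lambda(\sigma B_t+\kappa\hat t). \tag{4.1}$$

*Step 3.* Put $n:=a(\rho)-\delta$. The hypothesis of (ii) reads $\lambda(\kappa-k)\le n-\kappa$. It also implies $\kappa\le a(\rho)\le3n$, because $\delta\le a(\rho)/4$. Using $e^x\ge1+x$ and Step 1, we obtain
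$$\begin{aligned}
\frac{A-\beta CM_t}{1-\beta}&\le A\big(1-\lambda(\ell+\sigma B_t-ht)\big)\\
&\le A\big(1+Z+n\hat t+\kappa(t-\hat t)\big)\ \le\ A\big(1+Z+nt/\theta\big).
\end{aligned}$$
The last inequality holds since $3t-2\hat t=t(3-\theta)/(1+\theta)\le t/\theta$.

Now $x\le\theta^{-1}e^{\theta x-1}$ for all real $x$, and $A\le e^{-a(\rho)t}$ by concavity of $\log A$. By (4.1), the right-hand side above is thus at most $\theta^{-2}e^{\theta-1-\delta t}N_t$. The factor in front of $N_t$ is at most one, because
$$2\log(1/\theta)+\theta-1\le1/\theta-1\le(\theta^{-2}-1)/2=\delta t .$$
Hence (3.5) holds. ∎

**Lemma 4.2.** *Let $\gamma:=R(w^*)$, and let $z\ge0$ satisfy $z_0:=z+\gamma/\gamma^*<1$. For $x_h:=b^0e^{-zh/k}$,*
$$\liminf_{h\downarrow0}\ h^{-1}\big(V^\sigma(0,x_h)-U(G(0,x_h))\big)>0 .$$

*Proof.* Put $u(x):=(U(w^*x)-U(w^*))/(w^*U'(w^*))$ and $y_t:=-zh/k+\sigma B_t-ht$. In the state $y_t=y$, the advantage of selling at once over holding to maturity is
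$$J(t,y):=u\big((1-p)e^{-\rho t}+pe^{\nu t+y}\big)-\mathbb E[u(1+Z)],\qquad Z:=q(e^yM_{1-t}-1).$$
Uniformly for $t$ and $|y|$ at most a fixed multiple of $h$, we have
$$\mathbb E[Z]=qy+O(h^2),\qquad \mathbb E[Z^2]=2q^2h+O(h^2),\qquad \mathbb E[Z^4]=O(h^2).$$
Moreover, $u(1+Z)=Z-\gamma Z^2/2+Z^2\varepsilon(Z)$, where $\varepsilon$ is bounded on $[-q,\infty)$ and tends to zero at zero. By the Cauchy–Schwarz inequality, the remainder has expectation $o(h)$. With (3.1), it follows that, uniformly in this range,
$$J(t,y)=(q-p)\Big(\frac{\gamma h}{\gamma^*k}-y-kt\Big)+o(h). \tag{4.2}$$

Let $\tau_1:=\inf\{t\ge0:\sigma B_t+kt\le-(1-z_0)h/k\}$. The law of $\tau_1/h$ does not depend on $h$, and $\mathbb P(\tau_1<\infty)=e^{z_0-1}>z_0$. Fix $n$ such that $\pi:=\mathbb P(\tau_1\le nh)>z_0$. For $h<1/n$, let $\tau:=\tau_1$ on $\{\tau_1\le nh\}$ and $\tau:=1$ otherwise. The strong Markov property and (4.2) give
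$$\begin{aligned}
\mathbb E[u(W_\tau)]-u(W_0)&=\mathbb E\big[J(\tau_1,y_{\tau_1})1_{\{\tau_1\le nh\}}\big]-J(0,y_0)\\
&=\frac{q-p}k(\pi-z_0)h+o(h).\qquad∎
\end{aligned}$$

To prove the proposition, put $L:=h/k$ and apply Lemma 4.1 to $W$ with $m=e^{-L}$. By (3.1), $\beta=e^{-L}$. As $\delta\le a(\rho)/2$,
$$\kappa=\frac{kL}{e^L-1}\le k\sqrt\beta\le\frac{1+\beta}2k+(1-\beta)\Big(\frac{a(\rho)+c(\nu)}2-\delta\Big)=\kappa_0-(1-\beta)\delta .$$
Hence $b^\sigma\ge b^0e^{-h/k}$. Conversely, for each $z\in[0,1)$, Lemma 4.2 with $\gamma=0$ shows that $b^\sigma<b^0e^{-zh/k}$ for small $h$. ∎

### 4.2 Proof of Theorem 2.2

Part (b) is Lemma 4.2 with $z=0$.

For (a), we use Lemma 3.1 with $\gamma=\gamma^*$. It suffices to find, for every $h>0$, parameters that satisfy (3.3) and
$$\xi\le\rho,\qquad S(1)=1 . \tag{4.3}$$
Indeed, then $f\le1-p$ and $g\le q$. For $m\le1$, this gives $S(m)\le mS(1)+(1-m)(1-p)=1-p+pm$. For $m\ge1$, it gives $S(m)\le S(1)+(m-1)q=1-q+qm$. Assertion (a) then follows from (3.2).

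*Step 1 (a curve of parameters).* Define $\zeta=\zeta(\xi)$ by
$$qe^{-\zeta}=e^{-\xi}-(1-q)e^{\xi}. \tag{4.4}$$
The right-hand side decreases from $q$ and reaches $p$ at some $\bar\xi>0$, where $\zeta=\nu$. Let $0<\xi\le\bar\xi$. The right-hand side is at most $qe^{-\xi}$, so $\zeta\ge\xi$. Put
$$\rho_1:=\rho-\xi,\qquad \nu_1:=\nu-\zeta,\qquad \eta:=\frac\xi\rho,\qquad h_1(\xi):=\frac{(\xi+\zeta)^2}{4\gamma^*\xi}.$$
Condition (3.3) reads $h\ge h_1/(1-t_0)$. For every $t_0$, the functions (3.4) satisfy
$$A_0:=f(0)-f(1)=(1-p)(1-e^{-\rho_1}),\qquad C_0:=g(1)-g(0)=p(e^{\nu_1}-1),$$
and (4.4) says that $A_0-C_0=1-e^{-\xi}$. In particular, $\beta=C_0/A_0<1$ does not depend on $t_0$.

From (3.1), (4.4), and $e^{-\xi}-p\le(1-p)e^{-\xi}$, we get
$$0\le1-\frac{1-e^{-\zeta}}{1-e^{-\nu}}=\frac{C_0}{q-p}\le\frac{\sinh(\rho/2-\xi)}{\sinh(\rho/2)} .$$
Hence $\eta\le1/2$, and the last fraction is at most $1-2\eta$. Furthermore, $A_0/(q-p)=(1-e^{-\rho_1})/(1-e^{-\rho})\ge1-\eta$, and $\rho\le2\rho_1$. Together, these facts yield
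$$1-e^{-\zeta}\ge2\eta(1-e^{-\nu_1}),\qquad \beta\le\frac{1-2\eta}{1-\eta}\le1-\eta,\qquad \frac{A_0}{q-p}\ge\frac1{1+e^{-\rho_1}} . \tag{4.5}$$

*Step 2 (the basic estimate).* Let $\xi<\bar\xi$, so that $\nu_1>0$. In view of Lemma 4.1, we compare
$$\kappa_1:=\lambda h_1\qquad\text{with}\qquad\kappa_0:=a(\rho_1)-\beta c_1>0,\qquad\text{where }c_1:=c(\nu_1).$$
With $y:=\xi+\zeta\ge2\xi$, equation (4.4) is equivalent to $qe^{-y/2}\sinh(y/2)=e^{-\xi}\sinh\xi$. Therefore
$$y\le4\sinh\frac y4=\frac{2\sinh(y/2)}{\cosh(y/4)}\le\frac{2\sinh(y/2)}{\cosh(\xi/2)}=\frac{2e^{\zeta/2}(1-e^{-\xi})}q . \tag{4.6}$$
Introduce
$$F_1:=\frac{1-e^{-\nu_1}}{1-e^{-\nu}},\qquad F_2:=\frac{a(\rho)}{a(\xi)a(\rho_1)},\qquad \Delta:=\frac\xi{\rho_1}-\frac\zeta{\nu_1}.$$
Since $\lambda=C_0/(1-e^{-\xi})$ and $C_0e^\zeta=(q-p)F_1$, (3.1) and (4.6) give $\kappa_1\le F_1k/a(\xi)$. Next, observe that
$$\frac{c(\nu)}{a(\rho)}=\frac{p\nu}{(1-p)\rho},\qquad \frac{\beta c_1}{a(\rho_1)}=\frac{p\nu_1}{(1-p)\rho_1},\qquad \frac{\nu\rho_1}{\nu_1\rho}=1-(1-\eta)\Delta .$$
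The bound on $\kappa_1$ can thus be written as
$$\kappa_1\le F_1F_2\,a(\rho_1)\Big(1-\frac{c(\nu)}{a(\rho)}\Big)=F_1F_2\big(\kappa_0+\beta c_1(1-\eta)\Delta\big). \tag{4.7}$$
Both $F_1$ and $F_2$ lie in $(0,1)$. More precisely,
$$\frac1{F_1}=1+\frac{1-e^{-\zeta}}{e^{\nu_1}-1},\qquad 
\frac1{F_2}=(1-\eta)\varphi(\xi)+\eta\varphi(\rho_1)\ge1+\eta(\varphi(\rho_1)-1). \tag{4.8}$$
The formula for $F_2$ follows from the identity
$$\coth\frac\xi2+\coth\frac{\rho_1}2=\frac{2(1-e^{-\rho})}{(1-e^{-\xi})(1-e^{-\rho_1})}.$$

*Step 3 (an immediate sale is optimal).* For $\xi<\bar\xi$, choose
$$d:=(\kappa_1-\kappa_0)^+,\qquad t_0:=\frac d{\kappa_1+d}<\frac12,\qquad h=h(\xi):=\frac{h_1(\xi)}{1-t_0}.$$
Then (3.3) holds and $\kappa=\kappa_1+d$. We show that $S(1)=1$, distinguishing three cases.

*Case 1: $\nu_1\le\rho_1$.* Here $\Delta\le0$, since $\zeta\ge\xi$. Thus $\kappa_1\le F_1F_2\kappa_0$ by (4.7), and we bound $1-F_1F_2$ from below. By (4.4), $q(1-e^{-\zeta})\ge1-e^{-\xi}=(1-\beta)A_0$. With (4.5), this gives
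$$1-F_1=e^{-\nu_1}\,\frac{q(1-e^{-\zeta})}{q-p}\ge\frac{1-\beta}2\,e^{-\nu_1}.$$
Again by (4.5),
$$\eta F_2=\frac{(1-\beta)A_0}{\rho_1}\cdot\frac{A_0}{q-p}\ge\frac{(1-\beta)(1-p)}{2\varphi(\rho_1)} .$$
As $p<e^{-\nu}$, we have $(1-p)F_1\ge1-e^{-\nu_1}$. Hence, by (4.8),
$$F_1(1-F_2)\ge F_1\,\eta F_2\,(\varphi(\rho_1)-1)\ge\frac{1-\beta}2(1-e^{-\nu_1})\Big(1-\frac1{\varphi(\rho_1)}\Big).$$
Add the two estimates and use $a(\nu_1)\varphi(\rho_1)\ge(1+\nu_1/2)\varphi(\rho_1)\ge(\rho_1+\nu_1)/2$. The result is
$$1-F_1F_2\ge\frac{1-\beta}2\Big(1-\frac{\nu_1}{a(\nu_1)\varphi(\rho_1)}\Big)\ge\frac{1-\beta}2\cdot\frac{\rho_1-\nu_1}{\rho_1+\nu_1}.$$
Since $\kappa_0\ge a(\rho_1)-c(\nu_1)\ge(\rho_1+\nu_1)/2$, we arrive at
$$\kappa_1\le\kappa_0-(1-\beta)(\rho_1-\nu_1)/4 .$$
So $t_0=0$, and Lemma 4.1(ii), applied with the rates $\rho_1,\nu_1$, gives $S(1)=1$.

*Case 2: $\nu_1>\rho_1$ and $d=0$.* Then $t_0=0$ and $\kappa\le\kappa_0$, and Lemma 4.1(ii) applies with $\delta=0$.

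*Case 3: $\nu_1>\rho_1$ and $d>0$.* This is the only case in which the delay is needed. From (4.7), we obtain $\Delta>0$ and
$$d\le c_1\Delta,\qquad \kappa_1\le a(\rho_1),\qquad \kappa_0\Big(\frac1{F_1F_2}-1\Big)<\beta c_1(1-\eta)\Delta . \tag{4.9}$$

We first show that $\nu_1$ is large and $\rho_1$ is small. By (4.5) and (4.8),
$$\frac1{F_1F_2}-1\ge\eta\Big(\frac{2c_1}{a(\nu_1)}+\varphi(\rho_1)-1\Big),\qquad 
(1-\eta)\Delta=\eta-(1-\eta)\frac\zeta{\nu_1}\le\eta\Big(1-\frac{2\beta}{a(\nu_1)}\Big).$$
As $\kappa_0\ge1-\beta c_1$, the last inequality in (4.9) implies
$$(1-\beta c_1)\Big(\frac{2c_1}{a(\nu_1)}+\varphi(\rho_1)-1\Big)<\beta c_1\Big(1-\frac{2\beta}{a(\nu_1)}\Big). \tag{4.10}$$
Dropping the term $\varphi(\rho_1)-1$ and rearranging gives
$$a(\nu_1)+2c(\nu_1)>2(\beta+1/\beta)\ge4 .$$
The convex function $a(x)+2c(x)=x+3c(x)$ equals $3$ at zero. It is below $4$ at $7/2$, because $c(7/2)<0.11$. Hence $\nu_1>7/2$ and $c_1<0.11$.

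Inequality (4.10) also gives $\varphi(\rho_1)-1<c_1/(1-c_1)<0.125$. Since $\varphi(5/4)=1.1269\ldots$, we get $\rho_1<5/4$ and $\kappa_1\le a(5/4)<1.76$. With $\chi(5/4)>0.87$ and $\chi(7/2)<0.40$, it follows that
$$K:=\chi(\rho_1)-\chi(\nu_1)>0.47>2\kappa_1c_1 . \tag{4.11}$$

Now fix $t<1$ and put $n:=\min\{t/(1-t),\,d/\kappa_1\}<1$. Then $1-\omega(t)=(1+n)(1-t)$, so that
$$f(t)=f(1)e^{(\rho_1-n\xi)(1-t)},\qquad g(t)=g(1)e^{-(\nu_1-n\zeta)(1-t)} .$$
Because $\Delta>0$ and $\xi\le\rho_1$, we have $0\le n\zeta/\nu_1\le n\xi/\rho_1<1$. In particular, $f(t)>f(1)$ and $g(t)<g(1)$.

Let $A_1,C_1$ denote the functions $A,C$ without delay, that is, with $n$ replaced by $0$. The convexity of $e^x-1$ and the concavity of $1-e^{-x}$ give
$$A(t)\le(1-n\xi/\rho_1)A_1(t),\qquad C(t)\ge(1-n\zeta/\nu_1)C_1(t).$$
Moreover,
$$\log(1-n\xi/\rho_1)-\beta\log(1-n\zeta/\nu_1)\le\log\frac{1-n\xi/\rho_1}{1-n\zeta/\nu_1}\le-n\Delta .$$
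Apply Lemma 4.1(i) to $A_1,C_1$, and recall that $\kappa-\kappa_0=2d$. This yields
$$\psi(t)\le2dt-Kt^2/2-n\Delta .$$
If $t\le t_0$, then $n\ge t$, and $\psi(t)\le0$ because $2d\le2c_1\Delta\le\Delta$. If $t>t_0$, then $n=d/\kappa_1$, and (4.9) and (4.11) give
$$\psi(t)\le\frac{2d^2}K-\frac{d\Delta}{\kappa_1}\le d\Delta\Big(\frac{2c_1}K-\frac1{\kappa_1}\Big)\le0 .$$
By Lemma 3.2, $S(1)=1$.

*Step 4 (all volatilities).* The function $h(\xi)$ is continuous on $(0,\bar\xi)$, and $h_1\le h\le2h_1$. By (4.6), $h_1(\xi)\to0$ as $\xi\downarrow0$. Hence $h(\xi)$ takes every value in $(0,h_1(\bar\xi))$, and Step 3 establishes (4.3) for these values.

For $h\ge h_1(\bar\xi)$, choose $\xi=\bar\xi$, $\zeta=\nu$, and $t_0=0$. Then (3.3) holds, and
$$f(t)+g(t)M_t=(1-p)e^{-\rho_1t}+pM_t$$
is a supermartingale, since $\rho_1\ge\rho/2$. So (4.3) holds again, and the theorem is proved. ∎

### 4.3 Proof of Proposition 2.4

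(i) We return to the original time scale and put $q(s):=(1-e^{-\rho s})/(1-e^{-\mu s})$. From $xa'(x)=a(x)(1-c(x))$, one obtains
$$\frac\nu{\gamma^*(s)}=q(s)\Big(a(\nu s)\,\frac{a(\rho s)-1}s+\nu a'(\nu s)\Big).$$
The first factor is strictly increasing, since $s(\log q)'(s)=c(\rho s)-c(\mu s)>0$. The second is positive and increasing, since $a$ is convex and increasing with $a(0+)=1$. The product tends to $(\rho/\mu)(\rho+\nu)/2=\rho/2$ as $s\downarrow0$, and it is asymptotic to $\nu\rho s$ as $s\to\infty$.

(ii) For $\mu\le\rho$, the volatility is irrelevant. For $\mu>\rho$, Theorem 2.2 and (i) show that suitable $t,x,\sigma$ exist if and only if $\gamma<2(\mu-\rho)/\rho$. As $\mu$ runs through $(\rho,r)$, this bound runs through $(0,2\alpha/(1-\alpha))$.

(iii) In the normalization of Section 3, apply Lemma 3.1 with $\xi=\zeta=\min\{\gamma h,\rho,\nu\}$ and $t_0=0$. Then $S(m)\le1-p+mqe^{-\zeta}$, which is smaller than $1-q+qm$ for large $m$. The claim follows from (3.2). ∎
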